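# THE WORST-CASE COST OF NONNORMALITY IN DETERMINISTIC INEXACT INVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We determine the total number of inner iterations needed to compute one eigenvalue of a nonsymmetric matrix when no good starting guess is available. Suppose that for every shift $\sigma$ there is a preconditioner with $\|I-(A-\sigma I)P_\sigma^{-1}\|\le\tau$. Consider deterministic methods, in exact arithmetic, that apply $A$ and $P_\sigma^{-1}$, but not their adjoints, to vectors. For $n\times n$ matrices with $\|A\|\le1$ and eigenvector condition number at most $\kappa$, the optimal worst-case number of applications for backward error $\varepsilon$ is, up to absolute constants,

$$\min\left\{n,\ \log\frac1\varepsilon\left(1+\frac{\log\min\{\kappa,1/\varepsilon\}}{\log(1/\tau)}\right)\right\}.$$

Here $\varepsilon$ is small, $\varepsilon\le\tau\le1/2$, and the lower bound assumes $\kappa\ge\log^{100}(1/\varepsilon)$. The worst case is over matrices and preconditioners. In particular, with a fixed inner tolerance the best error that such methods can guarantee for all matrices after $i$ steps is $\exp(-\Theta(\sqrt i))$. Tuning the preconditioner does not change this. The upper bound extends to arbitrary pencils.

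AMS subject classification: Primary 65F15, Secondary 65F10, 65Y20.

Key words: Inexact inverse iteration, preconditioning, nonnormal matrices, lower bounds.

## 1 Introduction.

Inner-outer methods for the eigenvalue problem $Ax=\lambda Mx$ avoid factorising $A-\sigma M$. They use a preconditioned iteration to find a vector $y$ with

$$\|(A-\sigma M)y-b\|\le\tau\|b\|. \tag{1.1}$$

Two questions underlie their theory. How small must $\tau$ be if the outer iteration is to keep its speed? And how many inner iterations does an eigenvalue cost in total?

Near a simple eigenvalue much is known. Fixed shifts are analysed in [8] and variable shifts in [2, 7]. Freitag and Spence [6] identify inexact inverse iteration with a modified Newton method. They obtain linear convergence for a small fixed tolerance, and quadratic convergence when the tolerance is proportional to the eigenvalue residual. They also analyse the modified right hand side of [13], and introduce a rank-one tuning of the preconditioner that reduces the inner work (see also [5, 14]). Their convergence theory needs a close starting guess, and the admissible tolerance depends on the conditioning of the eigenpair.

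Global results for nonsymmetric matrices use other forms of access to $A$. The closest is that of Banks, Garza-Vargas and Srivastava [1]. Their randomised inverse iteration takes $O(\log(n\kappa))$ accurate steps at each of $O(\log(1/\varepsilon))$ shifts, where $\kappa$ is the eigenvector condition number. The deterministic algorithm of [3] works on the entries of $A$. Lower bounds are known for methods based on matrix-vector products [4, 9, 12]. We know of none that relates nonnormality to the accuracy of shifted solves.

Here we answer both questions in the worst case, for deterministic methods that do not use adjoints. Suppose that every shifted matrix has a preconditioner that halves the residual, so that a linear system costs $O(1)$ inner iterations per digit. We show that in large dimension an eigenvalue costs $\Theta(\log\kappa)$ inner iterations per digit, provided $\log^{100}(1/\varepsilon)\le\kappa\le1/\varepsilon$. For unrestricted matrices the total is $\Theta(\log^2(1/\varepsilon))$. The lower bound holds even though any eigenvalue is accepted and only a small backward error is required. It covers every choice of shifts, right hand sides, tuning and subspace acceleration within the model. The hard matrix depends on the method and on $\varepsilon$, so there is no conflict with the local theory.

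Section 2 defines the model and states the main theorem. The upper bound is proved in Section 3. The lower bound, which is the principal contribution, is proved in Section 4. Section 5 draws the consequences for fixed and decreasing tolerances, and Section 6 summarises. Two auxiliary lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The letters $c$ and $C$ denote positive absolute constants, whose values may vary.

## 2 Inner-Outer Methods.

Let $A,M\in\mathbb C^{n\times n}$ with $\|A\|,\|M\|\le1$. We call $(\lambda,x)$ an *$\varepsilon$-eigenpair* if $x\ne0$ and

$$\|(A-\lambda M)x\|\le\varepsilon(1+|\lambda|)\|x\|. \tag{2.1}$$

A family of preconditioners has *quality* $\tau$ if

$$\|I-(A-\sigma M)P_\sigma^{-1}\|\le\tau \tag{2.2}$$

whenever $A-\sigma M$ is nonsingular.

A *method* is a deterministic procedure that learns about the problem through two kinds of *request*.

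- A *product* returns $Ab$ or $Mb$ for a chosen vector $b$.
- A *call* returns $P_\sigma^{-1}b$ for chosen $\sigma$ and $b$. If $A-\sigma M$ is singular, the call returns a null vector instead, and the problem is solved.

Each request may depend in any way on the earlier answers. All other computation is exact and free.

The model contains inverse iteration, Rayleigh quotient iteration, Jacobi–Davidson and rational Krylov methods with preconditioned GMRES as inner solver. It also contains the tuned preconditioner $P+fv^H$, $f=(A-P)x$, of [6]. Indeed, the Sherman–Morrison formula needs only applications of $P^{-1}$ and the vector $P^{-1}f=P^{-1}Ax-x$.

For $M=I$, let $\mathcal A(n,\kappa)$ consist of the matrices with $\|A\|\le1$ that have an eigenvector matrix of condition number at most $\kappa$. For $\kappa=\infty$ we admit every $A$ with $\|A\|\le1$. The method knows $n,\kappa,\varepsilon$ and $\tau$. Put

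$$L=\log\frac1\varepsilon,\qquad \kappa_*=\min\Big\{\kappa,\frac1\varepsilon\Big\},\qquad \Phi=L\left(1+\frac{\log\kappa_*}{\log(1/\tau)}\right).$$

**THEOREM 2.1 (COST OF AN EIGENVALUE).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$, $\varepsilon\le\tau\le1/2$, $n\ge1$ and $1\le\kappa\le\infty$.*

a) *Some method finds an $\varepsilon$-eigenpair with at most $\min\{n,C\Phi\}$ requests, for every $A\in\mathcal A(n,\kappa)$ and all preconditioners of quality $\tau$. For arbitrary pencils, $\min\{2n,C\Phi\}$ requests suffice, with $\kappa_*=1/\varepsilon$.*

b) *Let $\kappa\ge L^{100}$. Every method that succeeds for all $A\in\mathcal A(n,\kappa)$ and all preconditioners of quality $\tau$ makes at least $c\min\{n,\Phi\}$ requests on some such input. This is so even if it has to return only the number $\lambda$ of an $\varepsilon$-eigenpair.*

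## 3 A Globally Convergent Inexact Inverse Iteration.

As in [1], we search over nets of shifts. Our search is guided by divided differences of the computed solutions. If $y(z)=(A-zI)^{-1}b$ exactly, then the second divided difference $y[z_0,z_1,z_2]$ is the result of three steps of inverse iteration.

For a triple $\Delta$ of distinct points and any vector-valued function $y$, put

$$\Psi(\Delta)=\|y[\Delta]\|\,(\operatorname{diam}\Delta)^{1/2}.$$

Let $R\ge2$ be the absolute constant of Lemma A.1. It comes from a compactness argument, so the following algorithm serves to establish a rate and is not proposed for practical use.

**ALGORITHM 3.1.** *Given a unit vector $b$, a triple $\Delta_0$ and $H\ge2$, set $q=\lceil\log_2(6H^{7/2})\rceil$ and $\eta=R^{-2q}/3$. For each shift $z$ that occurs, compute once a vector $y(z)$ with $\|(A-zM)y(z)-b\|\le\eta$. For $i=0,\dots,q-1$:*

(1) *Put $d_i=\operatorname{diam}\Delta_i$. Among the points within distance $Rd_i$ of $\Delta_i$, choose a maximal set whose members are at least $d_i/R$ from each other and from $\Delta_i$.*

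(2) *Let $\Delta_{i+1}$ maximise $\Psi$ among the triples formed from these points and those of $\Delta_i$.*

*For every ordering $z_0,z_1,z_2$ of $\Delta_q$, form $v_j=y[z_0,\dots,z_j]$, $j=0,1,2$. Return the pair $(z_j,v_j)$, $v_j\ne0$, with the smallest residual $\|(A-z_jM)v_j\|/\|v_j\|$.*

The algorithm makes $O(\log H)$ solves, and $H^{-C}\le\eta\le1/(10H)$.

**LEMMA 3.1.** *Suppose that the points of $\Delta_0$ are at least $d$ apart and that $\Psi(\Delta_0)\ge d^{-5/2}/H$. Then the returned residual is at most $\rho=d/H$.*

PROOF. By Lemma A.1 each step at least doubles $\Psi$, so $\Psi(\Delta_q)\ge6\rho^{-5/2}$. The points of $\Delta_q$ are at least $dR^{-q}$ apart. With $r(z)=(A-zM)y(z)-b$, the product rule for divided differences gives

$$\begin{aligned}(A-z_0M)v_0&=b+r(z_0),\\ (A-z_jM)v_j&=Mv_{j-1}+r[z_0,\dots,z_j],\qquad j=1,2.\end{aligned}\tag{3.1}$$

By the choice of $\eta$, the three terms involving $r$ have norms at most $1$, $\rho^{-1}$ and $\rho^{-2}$.

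Suppose that every candidate residual exceeds $\rho$. Then, for every ordering,

$$\|v_0\|\le2\rho^{-1},\qquad\|v_1\|\le3\rho^{-2},\qquad\|v_2\|\le4\rho^{-3}.$$

The recurrence for divided differences also gives $\|v_2\|\le6\rho^{-2}/\operatorname{diam}\Delta_q$. The geometric mean of the two bounds on $v_2$ yields $\Psi(\Delta_q)\le\sqrt{24}\,\rho^{-5/2}$, a contradiction. □

PROOF OF THEOREM 2.1 a). With $n$ products, or $2n$ for a pencil, the problem is known exactly. For the other bound, note that Richardson's iteration with $P_\sigma$ reaches tolerance $\eta$ in $\lceil\log(1/\eta)/\log(1/\tau)\rceil$ steps. It therefore suffices to use $O(L)$ solves, with tolerances no smaller than $(2\kappa_*)^{-C}$, and $O(L)$ further products.

*Arbitrary pencils.* Take any unit vector $b$, $\Delta_0=(0,1,2)$, $d=1$ and $H=100/\varepsilon^2$. Form $v_0,v_1,v_2$ for $\Delta_0$. If $v_j\ne0$ and $\|Mv_j\|\le\varepsilon\|v_j\|/2$ for $j=0$ or $j=1$, then $(2/\varepsilon,v_j)$ satisfies (2.1). Otherwise (3.1) and $\eta\le\varepsilon^2/1000$ give in turn

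$$\|v_0\|\ge1/2,\qquad\|v_1\|\ge\varepsilon/10,\qquad\|v_2\|\ge\varepsilon^2/100.$$

Lemma 3.1 then yields a residual below $\varepsilon$. This also covers $M=I$ with $\kappa\ge1/\varepsilon$.

*The case $M=I$, $\kappa<1/\varepsilon$.* Suppose $\|b\|=1$ and $\|(A-\lambda I)b\|\le\rho_0$. Initially this holds with $\lambda=0$ and $\rho_0=1$. Take

$$d=2\kappa\rho_0,\qquad\Delta_0=(\lambda+2d,\ \lambda+3d,\ \lambda+4d),\qquad H=500\kappa^2.$$

Let $\Pi$ be the spectral projector for the eigenvalues within $d$ of $\lambda$. Then $\|\Pi\|\le\kappa$ and $\|(I-\Pi)b\|\le\kappa\rho_0/d=1/2$. The distances from these eigenvalues to the three shifts lie in $[d,5d]$. Separating the exact part of $\Pi y[\Delta_0]$ from the errors of the solves gives

$$\|\Pi y[\Delta_0]\|\ge\frac{1}{2\kappa(5d)^3}-\frac{3\kappa\eta}{d^3}\ge\frac1{500\kappa d^3}.$$

Hence $\Psi(\Delta_0)\ge d^{-5/2}/H$, and Lemma 3.1 replaces $\rho_0$ by $\rho_0/(250\kappa)$. We repeat this $\lceil L/\log(250\kappa)\rceil$ times. Each repetition costs $O(\log(2\kappa))$ solves. □

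## 4 The Lower Bound.

Theorem 2.1 b) will follow from a more precise statement, in which calls and products are counted separately.

**PROPOSITION 4.1.** *Let $K=2^k$, with $k$ a sufficiently large integer, and let $e^{-K/4}\le\tau\le1/2$. Let $m,p,T$ be positive integers with $T<K$, $3T\le n$, and*

$$m\le k\qquad\text{or}\qquad m\log_2(20/\tau)<k(k-1). \tag{4.1}$$

*For every method there are $A\in\mathcal A(n,K^{29})$ and preconditioners of quality $\tau$ for which the method makes more than $T$ requests, or makes more than $mp$ calls, or returns $\lambda$ with*

$$\sigma_{\min}(A-\lambda I)\ge K^{-72p}.$$

We use a resisting oracle in the sense of [11]. An adversary answers the requests and produces the matrix only at the end. If the method is about to exceed either budget, the adversary stops and proceeds as though $\lambda=0$ had been returned. We may assume that there is at least one request and that all requested vectors are nonzero.

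The idea is as follows. Vectors are represented by functions, and $A$ by multiplication by the independent variable. A solve creates a pole, and the adversary removes the spectrum near it. This does no harm as long as no known function is concentrated there. The error allowed in a solve is placed in a new direction that the resolvent magnifies, so that it dominates the answer. A volume argument shows that, on average, about $k/\log(1/\tau)$ calls are needed for each independent combination in which the errors cancel. Each such combination increases the possible concentration by only a constant factor.

Throughout, $K$ is large enough for the numerical inequalities that we use.

### 4.1 The adversary

*Stages.* A new stage begins just before what would be call number $m+1$ of the present stage. There are at most $\min\{p,K\}$ stages. In stage $s$ we describe the answers for the scaled matrix $K^{60s-29}A$, with $\sigma$ and $\lambda$ scaled accordingly. The answers for $A$ are scalar multiples of these.

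*The measure space.* The adversary keeps a disjoint union $\Omega$ of copies of planar annuli, with coordinate $\zeta:\Omega\to\mathbb C$. Their images in the plane may overlap. The measure $\nu$ is area divided by $3\pi$. We write $\|\cdot\|_2$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\infty$ for the pointwise supremum. There is a weight $w:\Omega\to[0,1]$, which never increases.

To *create an annulus at $z$* is to add a copy of $\{1\le|\zeta-z|\le2\}$, which has measure one. On it we set $w=1$, and existing functions are extended by zero. Annuli created in the present stage are *current*, and the others are *old*. Each request creates at most two annuli, so

$$\int_\Omega g(\zeta)\,d\nu\le\frac{2K}{3\pi}\int_{\mathbb C}g\,d(\text{area})\qquad(g\ge0). \tag{4.2}$$

When a new stage begins, the annuli are dilated by multiplying $\zeta$ by $K^{60}$, and all stored functions other than $w$ are divided by $K^{60}$. This preserves $L^2$ inner products and divides supremum norms by $K^{60}$.

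For a current annulus $\Omega_\ell$ with centre $z_\ell$, put

$$(Qf)_\ell=\int_{\Omega_\ell}(\zeta-z_\ell)f\,d\nu .$$

Then $\|Qf\|\le2\|f\|_2$ and $\|Qf\|\le2\int_{\rm current}|f|\,d\nu$. Integration over circles shows that $(Qf)_\ell=0$ if $f$ is a polynomial on $\Omega_\ell$, and that

$$\Big(Q\frac1{\zeta-\sigma}\Big)_\ell=\nu\big(\Omega_\ell\cap\{|\zeta-z_\ell|>|\sigma-z_\ell|\}\big)\in[0,1]. \tag{4.3}$$

*Functions and norms.* The adversary keeps a finite-dimensional space

$$U=U_0\oplus\operatorname{span}\{F_1,\dots,F_j\}.$$

Here $U_0$ is spanned by the final space $U$ of the previous stage, if any, and by the functions that are polynomials of degree at most $K^3$ on one current annulus and zero elsewhere. The $F_i$ are produced in the present stage by (4.7) below. We write $a(F)\in\mathbb C^j$ for the coefficients of $F_1,\dots,F_j$ in $F\in U$.

Every $F\in U$ will be rational on each annulus, and $w$ will vanish near its poles. So $wF$, read as zero there, is bounded.

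Let $\mathcal C$ be the span of the indicator functions of the current annuli. Note that $\|\chi\|_\infty\le\|\chi\|_2$ for $\chi\in\mathcal C$. Define two Hilbert norms on $U$ by

$$\begin{aligned}N(F)^2&=\|Q(wF)\|^2+K^{-8}\|wF\|_2^2,\\ \|F\|_*^2&=\min_{\chi\in\mathcal C}\big\{\|\chi\|_2^2+K^{40}N(F-\chi)^2\big\}.\end{aligned}\tag{4.4}$$

Both squares are sums of contributions from the separate annuli. On the old annuli both are constant multiples of $\|wF\|_2^2$. Also $K^{-4}\|wF\|_2\le N(F)\le3\|wF\|_2$.

The adversary further keeps a number $\Lambda$ and a subspace $Y\subset\mathbb C^j$, whose vectors are padded with zeros when $j$ grows. Put $Z=\{F\in U:a(F)\in Y\}$. Each stage starts with $j=0$, $Y=\{0\}$ and $\Lambda=K^5$. Between requests we shall have

$$\|wF\|_\infty\le\Lambda\|wF\|_2\qquad(F\in Z), \tag{4.5}$$

$$\operatorname{dist}(a(F),Y)\le K\,N(F)\qquad(F\in U). \tag{4.6}$$

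*Reweighting.* There are two operations on the weight. Each replaces $w$ by $uw$, where $0\le u\le1$ and $\int(1-u^2)\,d\nu\le\mu$.

- To *cut at $\sigma$*, let $u$ be the indicator of $|\zeta-\sigma|\ge K^{-2}\Lambda^{-1}$. By (4.2) we may take $\mu=(12K\Lambda)^{-2}$. Then multiply $\Lambda$ by $1+1/K$.
- To *absorb* $F\notin Z$, take $u$ from Lemma A.2 applied to $wZ$ and $wF$, so that $\mu=(12\Lambda)^{-2}$. Then enlarge $Y$ by $a(F)$ and multiply $\Lambda$ by $16$.

*Vectors.* Finally, the adversary keeps orthonormal vectors $x_1,\dots,x_D\in\mathbb C^n$ with span $X$, and independent functions $G_1,\dots,G_D\in U$ with span $W$. Let $\iota:X\to W$ be the linear bijection with $\iota x_i=G_i$.

To *adjoin* $F\in U\setminus W$ is to orthonormalise it against $W$ in the present norm $\|\cdot\|_*$, call the result $G_{D+1}$, and choose a unit vector $x_{D+1}\perp X$. Adjoining a member of $W$ does nothing. Initially $\Omega$ is empty and $D=0$.

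**ALGORITHM 4.1 (ANSWER TO REQUEST NUMBER $t$).** *Let $b$ be the requested vector and $s$ the stage. Put $\varrho=4K^{60(s-1)}$.*

(1) *For a call, subtract from $b$ its orthogonal projection on the earlier right hand sides with the same unscaled shift, and answer that part by linearity. If nothing remains, stop. For either kind of request, normalise so that $\|b\|=1$.*

(2) *If $b\notin X$, create an annulus at $0$ and adjoin its indicator. Take as $x_{D+1}$ the normalised component of $b$ orthogonal to $X$.*

(3) *For a product, adjoin $F=\zeta\,\iota b$ and return $\iota^{-1}F$.*

(4) *For a call with $|\sigma|>t\varrho$, adjoin $F=-\sum_{0\le i<K^2}\sigma^{-i-1}\zeta^i\,\iota b$ and return $\iota^{-1}F$.*

(5) *For a call with $|\sigma|\le t\varrho$, create an annulus at $\sigma$, with indicator $\mathbf 1_{\rm new}$, and cut at $\sigma$. Increase $j$ by one and enlarge $U$ by*

$$F_j=\frac{\iota b+\frac\tau2\mathbf 1_{\rm new}}{\zeta-\sigma}. \tag{4.7}$$

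*While some $F\in U$ violates (4.6), absorb it. Then adjoin $\mathbf 1_{\rm new}$, adjoin $F_j$, and return $\iota^{-1}F_j$.*

*When the method returns $\lambda$, make a final cut at $\lambda$.*

The loop in step (5) ends because each absorption raises $\dim Y$. The function $F_j$ is independent of the preceding space $U$, since it is not a polynomial on the new annulus.

The functions in steps (3) and (4) lie in $U$. To see this, let $U^{(d)}$ be spanned by the functions (4.7) of all stages and the piecewise polynomials of degree at most $d$. By (4.7), $W\subset U^{(d)}$ implies $\zeta U^{(d)}\subset U^{(d+1)}$. So after $t$ requests $W\subset U^{(tK^2)}\subset U^{(K^3)}=U$.

### 4.2 Analysis of one stage

Lemmas 4.2 and 4.3 are proved by induction along the run, for as long as the stage has contained at most $k$ absorptions. Lemma 4.4 then shows that this number is never exceeded.

Call $F\in U$ *flat* if $\|wF\|_\infty\le3K^4\Lambda N(F)$.

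**LEMMA 4.2.** *Within a stage the following hold.*

a) *We have $\Lambda\le K^{10}$, and the numbers $\mu$ sum to at most $K^{-10}$. In particular $\int_{\rm current}(1-w^2)\,d\nu\le K^{-10}$.*

b) *Reweighting preserves (4.5).*

c) *A reweighting multiplies any $N(F)$ by at most $1+2K^4\sqrt\mu$. The product of these factors is at most $2$.*

d) *If $F$ is flat, a reweighting does not decrease $\Lambda N(F)$, and $F$ stays flat.*

PROOF. There are at most $K$ cuts and $k$ absorptions. Hence $\Lambda\le eK^5\,16^k\le K^{10}$ and

$$\sum\sqrt\mu\le\frac{1+16/15}{12K^5}\le\frac1{5K^5}.$$

Since $1-\prod u_i^2\le\sum(1-u_i^2)$, this proves a).

In each annulus the set $\{w>0\}$ has measure at least one when the annulus is created or a stage begins, and it loses at most $K^{-10}$ during the stage. A nonzero rational function has finitely many zeros. Thus (4.4) does define norms, and the support condition in Lemma A.2 holds.

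For an absorption, b) is Lemma A.2. For a cut it follows from $\|uwF\|_2^2\ge(1-\mu\Lambda^2)\|wF\|_2^2$ for $F\in Z$.

We have $(1-u)^2\le1-u\le1-u^2$. So the Cauchy–Schwarz inequality gives

$$\|Q((1-u)wF)\|\le2\sqrt\mu\,\|wF\|_2\le2K^4\sqrt\mu\,N(F).$$

The second term of $N(F)^2$ cannot increase, and c) follows.

If $F$ is flat, then $N(F)$ decreases by at most

$$(2\mu+K^{-4}\sqrt\mu)\|wF\|_\infty\le6\Lambda\sqrt\mu\,N(F).$$

The relative decrease is at most $1/(2K)$ for a cut and $1/2$ for an absorption. The growth of $\Lambda$ compensates for it in both cases. Since $\|wF\|_\infty$ cannot increase, d) follows. □

**LEMMA 4.3.**

a) *Between requests, and whenever a function is adjoined, (4.5) and (4.6) hold and every $F\in U$ is flat. In particular $\|wF\|_\infty\le K^{15}N(F)$.*

b) *Every $G_i$ satisfies $\|wG_i\|_2\le2$ and $\|wG_i\|_\infty\le2$. If it was adjoined in an earlier stage, then $\|wG_i\|_\infty\le2K^{-60}$.*

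c) *For $x$ in the span of the vectors $x_i$ adjoined in the present stage,*

$$\tfrac12\|\iota x\|_*\le\|x\|\le K^5\|\iota x\|_*.$$

*This also holds after the final cut.*

d) *From its creation to the end of the stage, each $F_i$ satisfies*

$$\|wF_i\|_\infty\le3K^2\Lambda,\qquad\|wF_i\|_2\le K,\qquad N(F_i)\le3.$$

PROOF. We treat the parts in the order in which they are needed in step (5).

d) Split $b$ into its components along the $x_i$ of the present stage and of earlier stages. By c) and (4.4), the image of the first component is $\chi+\beta_1$, with $\chi\in\mathcal C$, $\|\chi\|_2\le2$ and $N(\beta_1)\le2K^{-20}$. Apply a) to $\beta_1$ and b) to the second component, using $D\le3K$. We obtain

$$\iota b=\chi+\beta,\qquad\|w\beta\|_\infty\le3K^{-5},\qquad\|w\,\iota b\|_2^2\le12K.$$

These bounds persist as $w$ decreases. Thus $|wF_j|\le3/|\zeta-\sigma|$, and the cut gives the first inequality.

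The cut has radius at least $K^{-12}$. Splitting the integral at $|\zeta-\sigma|=1$ and using (4.2), we get

$$\|wF_j\|_2^2\le12K\log(K^{12})+12K+1\le K^2.$$

For the third inequality put $\chi'=\chi+\frac\tau2\mathbf 1_{\rm new}$ and write

$$Q(wF_j)=Q\frac{\chi'}{\zeta-\sigma}-Q\frac{(1-w)\chi'}{\zeta-\sigma}+Q\frac{w\beta}{\zeta-\sigma}.$$

By (4.3) the first term has norm at most $\|\chi'\|_2\le9/4$. By (4.2), $\int_{|\zeta-\sigma|<\delta}|\zeta-\sigma|^{-1}d\nu\le2K\delta$. Splitting at $\delta=K^{-5}$ and using Lemma 4.2 a) shows that the second term is $O(K^{-4})$. The current annuli have total measure at most $2K$, so splitting at $\delta=1$ shows the same for the third. Finally $K^{-4}\|wF_j\|_2\le K^{-3}$. Hence $N(F_j)\le3$.

a) At the end of a stage, $\|wF\|_\infty\le3K^{15}\|wF\|_2$ on $U$. After the dilation this gives (4.5) for the next stage, and (4.6) is trivial when $j=0$.

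Creating an annulus preserves both inequalities. Indeed, the norms split over the annuli, and a polynomial $g=\sum_{i\le K^3}g_i(\zeta-z)^i$ on the new annulus satisfies

$$\|g\|_2^2\ge\sum_i\frac{4^i|g_i|^2}{i+1},\qquad\text{whence}\qquad\|g\|_\infty\le K^3\|g\|_2. \tag{4.8}$$

In step (5), inequality (4.5) is preserved by Lemma 4.2 b), and (4.6) holds when the loop ends.

It remains to deduce flatness. Given $F\in U$, let $a''$ be the component of $a(F)$ orthogonal to $Y$, and put $F''=\sum a_i''F_i$. Then $F-F''\in Z$, and (4.6) gives $\sum|a''_i|\le K^{3/2}N(F)$. By d),

$$\|wF''\|_\infty\le3K^{7/2}\Lambda N(F)\le K^4\Lambda N(F),\qquad\|wF''\|_2\le K^{5/2}N(F).$$

So $\|w(F-F'')\|_2\le2K^4N(F)$, and (4.5) shows that $F$ is flat.

b) When adjoined, $G_i=\chi+\beta$ with $\chi\in\mathcal C$, $\|\chi\|_2\le1$ and $N(\beta)\le K^{-20}$. Part a) and (4.4) give the first two bounds. They persist as $w$ decreases, and the dilation gives the third.

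c) Let $\gamma\le2$ be the product of the factors in Lemma 4.2 c) so far. We claim that

$$\gamma^{-1}\|\iota x\|_*\le\|x\|\le\Lambda K^{-5}\|\iota x\|_*.$$

Adjoining adds an orthogonal unit vector on both sides. It preserves the claim because $\gamma^{-1}\le1\le\Lambda K^{-5}$.

During each reweighting, all functions in $W+\mathcal C$ are flat, by a) and Lemma 4.2 d). Here we use that $F_j$ enters $W$ only after the loop. The two bounds on the change of $N$ in Lemma 4.2 therefore pass through the minimum in (4.4), and the claim is preserved. □

The next lemma is where the inexactness of the solves is used.

**LEMMA 4.4.** *A stage contains at most $k$ absorptions.*

PROOF. If $m\le k$, this follows from $\dim Y\le j\le m$. Otherwise, suppose that a $k$th absorption occurs, and consider the moment just after it. We first show that

$$\operatorname{dist}_N\big(F_i,\ U_0+\operatorname{span}\{F_1,\dots,F_{i-1}\}\big)\ge\tau/4. \tag{4.9}$$

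Restrict all functions to the annulus created with $F_i$. There $F_i=\frac\tau2\varphi$, where $\varphi=1/(\zeta-\sigma)$, $|\varphi|\le1$ and $Q\varphi=1$. The competing functions restrict to polynomials of degree at most $K^3$.

Suppose that $N(\varphi-g)<1/2$ on this annulus for such a polynomial $g$. Then $\|wg\|_2\le K^4/2+1$. By Lemma 4.2 a) and (4.8),

$$\|g\|_2^2\le\|wg\|_2^2+K^{-4}\|g\|_2^2.$$

Hence $\|g\|_2\le K^4$ and $\|\varphi-g\|_\infty\le2K^7$. Since $Q(\varphi-g)=1$, we obtain $|Q(w(\varphi-g))|\ge1-4K^{-3}$, a contradiction. This proves (4.9).

Give $U/U_0$ the quotient norm induced by $N$. Let $B:\mathbb C^j\to U/U_0$ send $a$ to the class of $\sum a_iF_i$, and let $s_1\ge\dots\ge s_j$ be its singular values. By (4.9) and Lemma 4.3 d),

$$\prod s_i\ge(\tau/4)^j,\qquad\sum s_i^2\le9j.$$

Since $s_i\le3\exp(s_i^2/18)$, the product of the $j-k$ largest is at most $5^j$. The product of the $k$ smallest is therefore at least $(\tau/20)^j$.

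Let $a^{(1)},\dots,a^{(k)}$ be the coefficient vectors of the absorbed functions, and let $h_i$ be the distance of $a^{(i)}$ from the span of its predecessors. These vectors span a parallelepiped of volume $\prod h_i$, where volume means the square root of the Gram determinant. Each absorbed function violated (4.6), so Lemma 4.2 c) gives $\|Ba^{(i)}\|\le2h_i/K$. By Hadamard's inequality, $B$ multiplies this volume by at most $(2/K)^k$. Consequently

$$(\tau/20)^j\le(2/K)^k.$$

Thus $k(k-1)\le m\log_2(20/\tau)$, contrary to (4.1). □

### 4.3 Construction of the matrix and the preconditioners

From now on $w$ is the final weight. We first check that the distortions of the separate stages do not multiply.

**LEMMA 4.5.** *For all $x\in X$ we have $K^{-26}\|x\|\le\|w\,\iota x\|_2\le K\|x\|$.*

PROOF. The upper bound follows from Lemma 4.3 b) and $D\le3K$.

For the lower bound, partition the Gram matrix $\Gamma_{il}=\int w^2G_i\overline{G_l}\,d\nu$ according to stages. At the end of a stage, every $x$ in the span of its vectors satisfies

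$$\|x\|\le K^5\|\iota x\|_*\le K^{25}N(\iota x).$$

So its diagonal block, computed with the weight at that time, has smallest eigenvalue at least $K^{-50}/9$.

Suppose $G_i$ belongs to an earlier stage than $G_l$. When $G_l$ is adjoined, $G_i$ is supported on old annuli. Orthogonality in $\|\cdot\|_*$ then says that their entry, computed with the weight at that time, is zero.

In each stage after its own, $\|wG_i\|_2^2$ decreases by at most $4K^{-120}K^{-10}$, by Lemmas 4.2 a) and 4.3 b). The total such decrease is at most $K^{-128}$. For either type of entry, let $\tilde w$ be the earlier weight just used. The Cauchy–Schwarz inequality gives

$$\Big|\int(\tilde w^2-w^2)G_i\overline{G_l}\,d\nu\Big|\le2K^{-64}.$$

Hence $\lambda_{\min}(\Gamma)\ge K^{-50}/9-6K^{-63}\ge K^{-52}$. □

PROOF OF PROPOSITION 4.1. We select the eigenvalues by the classical maximal volume argument. Let $v(\omega)$ be the row vector of values at $\omega\in\Omega$ of an $L^2$-orthonormal basis of $wW$. Discard the points where $v=0$ and the finitely many points lying over a requested shift. The remaining unit rows $v/\|v\|$ span $\mathbb C^D$.

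Choose $\omega_1,\dots,\omega_D$ so that the matrix $V$ of their unit rows has $|\det V|$ at least half the supremum. By Cramer's rule, every unit row is a combination of the rows of $V$ with coefficients of modulus at most $2$. Since $\int\|v\|^2d\nu=D$,

$$\|\xi\|^2=\int|v\xi|^2d\nu\le4D^2\|V\xi\|^2\qquad(\xi\in\mathbb C^D).$$

Also $\|V\|\le\sqrt D$. So $V$ has condition number at most $2D^{3/2}\le K^2$. By Lemma 4.5, the bijection

$$S:X\to\mathbb C^D,\qquad(Sx)_i=\frac{w(\omega_i)}{\|v(\omega_i)\|}\,(\iota x)(\omega_i),$$

has condition number at most $K^{29}$.

Let $s$ be the last stage. We now return to unscaled quantities. Put $\lambda_i=K^{29-60s}\zeta(\omega_i)$, and define

$$A=S^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_D)\,S\ \text{ on }X,\qquad A=\lambda_1I\ \text{ on }X^\perp.$$

Every annulus has outer radius at most $\varrho/2$ and a centre of modulus at most $T\varrho$. Hence $|\lambda_i|\le4K^{-30}$ and $A\in\mathcal A(n,K^{29})$. No requested shift is an eigenvalue.

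Since $w(\omega_i)>0$, the final cut gives $|\lambda_i-\lambda|\ge K^{17-60s}$. Therefore

$$\sigma_{\min}(A-\lambda I)\ge K^{-12-60s}\ge K^{-72p}.$$

It remains to show that the answers are consistent with $A$. Evaluating the defining identities at the points $\omega_i$ shows that all products were answered exactly. For a call with unit right hand side $b$ and answer $y$, put $r=(A-\sigma I)y-b$.

In step (5), evaluation of (4.7) gives $r=\frac\tau2\iota^{-1}\mathbf 1_{\rm new}$. When it was adjoined, $\mathbf 1_{\rm new}$ was orthogonal to $W$ and had $\|\mathbf 1_{\rm new}\|_*\le1$. So these residuals are multiples of distinct vectors $x_i$, and each has norm at most $\tau/2$.

In step (4), in the units of that stage, $(\zeta-\sigma)F-\iota b=-(\zeta/\sigma)^{K^2}\iota b$. On the support of $\iota b$ we have $|\zeta|\le(t-\frac12)\varrho$, and hence $|\zeta/\sigma|\le1-1/(2K)$. It follows that

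$$\|r\|\le K^{29}e^{-K/2}\le\tau/(2K).$$

Fix an unscaled shift $\sigma$ that is not an eigenvalue. By step (1), the right hand sides $b_i$ processed at $\sigma$ are orthonormal. With their residuals $r_i$, define

$$E_\sigma=\sum_ir_ib_i^H,\qquad P_\sigma^{-1}=(A-\sigma I)^{-1}(I+E_\sigma),$$

where the sum is empty if $\sigma$ was never requested. The terms from step (5) together have norm at most $\tau/2$, and so do those from step (4). Hence (2.2) holds, and $P_\sigma^{-1}$ reproduces every answer given at $\sigma$. Being deterministic, the method behaves on this input exactly as it did against the adversary. □

PROOF OF THEOREM 2.1 b). For $M=I$ and $\varepsilon\le1/2$, (2.1) forces $|\lambda|\le3$, and hence $\sigma_{\min}(A-\lambda I)\le4\varepsilon$.

Let $K=2^k$ be the largest power of two with $K^{29}\le\kappa$ and $K^{72}<1/(4\varepsilon)$. For small $\varepsilon_0$ we have $K\ge L^3$ and $k\ge c\log\kappa_*$. In particular $\tau\ge e^{-L}\ge e^{-K/4}$.

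Let $p$ be the largest integer with $K^{72p}<1/(4\varepsilon)$, and let $m$ be the largest integer satisfying (4.1). Then

$$kp\ge cL,\qquad m\ge ck\Big(1+\frac k{\log(1/\tau)}\Big),\qquad mp\le k^2p\le L^2<K.$$

Thus $mp\ge c\Phi$. For $n\ge3$, apply Proposition 4.1 with $T=\min\{\lfloor n/3\rfloor,mp\}$. Since $K^{-72p}>4\varepsilon$, a successful method must make more than $T$ requests on some input. For $n<3$, one request is needed to distinguish $A=I$ from $A=-I$. □

## 5 Fixed and Decreasing Tolerances.

In [6] the inner solver is specified only by the residual test (1.1). We now count such solves in place of calls, and require a method to succeed for every solver that passes the test. The convention for singular shifts is unchanged.

**COROLLARY 5.1.** *Let $M=I$, $\varepsilon\le\varepsilon_0$ and $L^{100}\le\kappa\le\infty$. Consider deterministic methods that use products and inexact solves, and take the worst case over all $n$, all $A\in\mathcal A(n,\kappa)$ and all solvers.*

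a) Fixed tolerance. *Let $\kappa=\infty$ and fix $\tau\in(0,1/2]$. For large $i$, the smallest $\varepsilon$ that can be guaranteed with $i$ solves and products is $\exp(-\Theta(\sqrt i))$, with constants depending only on $\tau$.*

b) Decreasing tolerance. *If the tolerance may decrease to $\kappa_*^{-C}$, then $O(L)$ solves and products suffice. Conversely, suppose that a method succeeds with at most $C_1L$ solves and products, and never asks for a tolerance below $\tau\in[\varepsilon,1/2]$. Then $\tau\le\kappa_*^{-c/C_1}$.*

c) Arbitrary tolerances. *Let the tolerances $\tau_i\in(0,1/2]$ be chosen adaptively. Charge $\log(1/\tau_i)$ for each solve and one unit for each product. The optimal worst-case charge is $\Theta(L\log\kappa_*)$.*

PROOF. The proofs in Section 3 use only (1.1), since Richardson's iteration becomes iterative refinement. This gives all the upper bounds.

One application of a preconditioner of quality $\tau$ is an admissible solve for any tolerance at least $\tau$. So Theorem 2.1 b), with $n\ge\Phi$, applies. In a) it gives the stated rate because $\Phi=\Theta(L^2)$. In b) it gives $cL\log\kappa_*/\log(1/\tau)\le C_1L$.

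For c), carry out solve number $i$ by $\lceil\log_2(1/\tau_i)\rceil$ Richardson steps with a preconditioner of quality $1/2$. Then apply Theorem 2.1 b) with $\tau=1/2$. □

For normal matrices, Theorem 2.1 a) with $\kappa=1$ gives a global linear rate at the fixed tolerance $1/2$. The slower rate in Corollary 5.1 a) is therefore caused by nonnormality.

## 6 Conclusions.

For deterministic methods without adjoints, we have found the order of the worst-case number of inner iterations needed for one eigenvalue when $\kappa\ge\log^{100}(1/\varepsilon)$. A linear outer rate that is uniform in $\kappa$ requires, and is achieved by, a tolerance that is an inverse power of $\min\{\kappa,1/\varepsilon\}$. Tuning and modified right hand sides can save much work near a simple eigenpair, but they cannot improve this worst-case order.

Our lower bound does not cover randomised methods, methods that use adjoints, or smaller values of $\kappa$. It also leaves open whether a particular family of preconditioners, such as incomplete LU factorisations, admits a better bound than (2.2) alone implies.

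## A Two Auxiliary Lemmas.

The first lemma is a finite form of Liouville's theorem. It assumes nothing about the function $y$, which is why it applies to inexact solutions.

**LEMMA A.1.** *There is an absolute constant $R\ge2$ with the following property. Let $\Delta$ be a triple of diameter $d$. Let $\mathcal G\supset\Delta$ be a finite set such that every point within $Rd$ of $\Delta$ is within $d/R$ of $\mathcal G$. Then, for every $y:\mathcal G\to\mathbb C^n$, some triple $\Delta'\subset\mathcal G$ satisfies $\Psi(\Delta')\ge2\Psi(\Delta)$.*

PROOF. We may assume $y[\Delta]\ne0$. Taking the component of $y$ along $y[\Delta]$ reduces the claim to a scalar function $f$. After an affine change of variable, subtraction of a linear polynomial and scaling, we may assume

$$d=1,\qquad\Delta=\{0,1,z_*\},\qquad f(0)=f(1)=0,\qquad f[\Delta]=1.$$

Suppose there is a counterexample $f_R$ on $\mathcal G_R$ for every integer $R\ge2$. Then

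$$|f_R[\Delta']|\le2(\operatorname{diam}\Delta')^{-1/2} \tag{A.1}$$

for all triples in $\mathcal G_R$. On $\mathcal G_R\setminus\{0,1\}$ put $g_R(z)=f_R[0,1,z]=f_R(z)/(z(z-1))$. Then $|g_R(z)|\le2|z|^{-1/2}$, and

$$|g_R(z)-g_R(z')|=|z-z'|\,\big|f_R[1,z,z']-f_R[0,z,z']\big|\le4|z-z'|^{1/2}.$$

Extend the real and imaginary parts of $g_R$ to $\mathbb C$ with the same Hölder constant. Each $g_R$ takes the value one in the closed unit disc. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous function $g$, which also takes the value one.

The sets $\mathcal G_R$ become dense in $\mathbb C$. So $g$ tends to zero at infinity, and $f=z(z-1)g$ satisfies (A.1) for every triple of distinct points. In particular,

$$|f[z,z']-f[z,z'']|\le2|z'-z''|^{1/2}.$$

Thus $f$ is complex differentiable everywhere, and $g$, being continuous, is entire. Liouville's theorem gives $g=0$, a contradiction. □

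The second lemma is a change of density in the spirit of Lewis [10]. What matters here is that the change is small and that one more dimension costs only a constant factor.

**LEMMA A.2.** *Let $(\Omega,\nu)$ be a finite measure space. Let $Z_0$ be a finite-dimensional space of bounded functions with $\|g\|_\infty\le\Lambda\|g\|_2$ for $g\in Z_0$. Let $f\notin Z_0$ be bounded, and put $Z_1=Z_0+\operatorname{span}\{f\}$ and $\mu=(12\Lambda)^{-2}$. Assume that $\nu\{h\ne0\}>2\mu$ for every nonzero $h\in Z_1$. Then there is $u:\Omega\to(0,1]$ with $\int(1-u^2)\,d\nu=\mu$ and*

$$\|uh\|_\infty\le16\Lambda\|uh\|_2\qquad(h\in Z_1).$$

PROOF. Let $\alpha(h)$ be the coefficient of $f$ in $h\in Z_1$. For $\alpha(h)\ne0$ consider

$$J(h)=\int\log(1+|h|^2)\,d\nu-\mu\log|\alpha(h)|^2.$$

For $\delta>0$, the sets $\{h:\nu\{|h|>\delta\}>2\mu\}$ are open, increase as $\delta$ decreases, and cover the unit sphere of $Z_1$. So one of them contains the sphere. For that $\delta$,

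$$J(h)\ge2\mu\log(1+\delta^2\|h\|_2^2)-\mu\log|\alpha(h)|^2.$$

Hence $J\to\infty$ as $\|h\|_2\to\infty$ or $\alpha(h)\to0$, and $J$ has a minimiser $h_0$.

Put $u=(1+|h_0|^2)^{-1/2}$. Differentiating $J$ along $Z_0$ and along $h_0$ gives

$$\int u^2h_0\bar g\,d\nu=0\quad(g\in Z_0),\qquad\|uh_0\|_2^2=\int(1-u^2)\,d\nu=\mu.$$

Thus $\|uh_0\|_\infty\le1=12\Lambda\|uh_0\|_2$. For $g\in Z_0$ we have $\|ug\|_2^2\ge(1-\mu\Lambda^2)\|g\|_2^2$, so $\|ug\|_\infty\le2\Lambda\|ug\|_2$. Since $uh_0$ is orthogonal to $uZ_0$, the Cauchy–Schwarz inequality gives the result with the constant $\sqrt{148}\,\Lambda\le16\Lambda$. □
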